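\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf Sharp Frequentist Coverage of RECaST Prediction Sets in Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RECaST adapts a fitted source model to a target population through a Cauchy random effect, and reports posterior predictive sets. Its existing coverage theorem concerns a plug-in interval, requires a known noise variance and repeated observations at one feature vector, and gives no rate. We prove that the fully Bayesian procedure is asymptotically valid with unknown variance, random features of any dimension, and an imperfectly estimated source model. For Gaussian linear models we also find the exact order, sign and first two constants of the coverage error. Under the log-normal prior used in practice, the interval built from $n$ target observations eventually undercovers, by an explicit multiple of $(\log n)^2/n$. Under an inverse-gamma prior the deficit has order $(\log n)^{3/4}/\sqrt n$. A simple change of prior makes the error smaller than every power of $n$. Beyond the Gaussian case, we give a finite-sample bound under arbitrary misspecification, and we prove validity whenever the source and target regression functions obey a joint central limit theorem.
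\end{abstract}

\noindent{\it Keywords:} Boundary parameter, Model calibration, Posterior predictive distribution, Probability matching, Voigt distribution.

\section{Introduction}\label{sec:intro}

A small institution can often obtain a model trained elsewhere, but not the data used to train it, and may have too few observations to fit a comparable model of its own. Random effect calibration of source to target (RECaST), due to \citet{hickey2024a}, is designed for this situation. The prediction of the source model is multiplied by a Cauchy random effect, three scalar parameters are learned from the target sample, and uncertainty is reported through posterior predictive sets. The usefulness of these sets depends on whether they cover new target labels at the stated level.

Theorem 1 of \citet{hickey2024a}, in the numbering of their 2022 preprint, answers this question in an idealized setting. The source parameter and noise variance are known, and all $n$ target labels are observed at the very feature vector where a prediction is wanted. The posterior is replaced by estimates that depend on the latent Cauchy variables, and the interval is a Gaussian interval centered using one draw of the random effect. Its coverage is shown to converge to the nominal level. The procedure that is actually implemented, with varying features and a posterior distribution on all three parameters, is assessed by simulation.

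We develop coverage theory for the implemented procedure. Our main result, Theorem \ref{thm:main}, applies both to the repeated design above and to linear models with Gaussian features in any dimension. It proves asymptotic validity and expands the coverage error to two explicit terms. One might expect the Cauchy component to make the intervals conservative, and the second term is indeed positive. The leading term, however, is negative, because the posterior pays for Cauchy tails by shrinking the Gaussian scale. Theorem \ref{thm:repair} gives a prior that removes this error to all polynomial orders. Theorems \ref{thm:oracle} and \ref{thm:clt} extend validity to non-Gaussian data.

RECaST has been extended to multivariate and sequential data by \citet{hickey2024b}, whose copula model places inverse-gamma priors on the Cauchy scales, and to survival endpoints by \citet{bi2026}. These papers study calibration numerically, and we know of no earlier coverage theorem for the RECaST posterior predictive distribution. Conformal methods \citep[e.g.,][]{lei2018} guarantee marginal coverage for any fitted source model, but they do so for different prediction sets.

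In regular parametric models, the coverage error of Bayesian prediction intervals is $O(n^{-1})$ \citep{datta2000}, and it vanishes for suitable invariant priors \citep{severini2002}. This theory does not apply here. The RECaST likelihood is a Gauss--Cauchy convolution, or Voigt density, and the relevant parameter lies on the boundary where the Cauchy scale is zero. \citet{hansen2026a} develop likelihood theory in the interior of the Voigt family, and \citet{hansen2026b} point out that the Fisher information is infinite on this boundary. Boundary posteriors in other nonregular models are studied by \citet{bochkina2014}. The closest work on the underlying mechanism is that of \citet{battey2024}, on maximum likelihood for the weight of a heavy-tailed mixture component, and of \citet{vanderpas2017}, on the global scale of the horseshoe prior. In both, the score acquires a negative drift because Gaussian samples rarely extend beyond $\sqrt{2\log n}$. We use the same truncation idea. What is new is the effect on an unknown Gaussian scale, and through it on predictive coverage.

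Section \ref{sec:framework} recalls the RECaST model and identifies the parameter that it learns. Section \ref{sec:continuous} presents the coverage expansion and the corrected prior, and Section \ref{sec:nongaussian} treats non-Gaussian data. Section \ref{sec:conclusion} discusses limitations. All proofs are in Appendix \ref{app:proofs}.

\section{RECaST Framework}\label{sec:framework}

We condition on the source data throughout. The fitted source parameter $\widehat\btheta_S$ is therefore a constant, and it need not be an accurate estimate of anything. The target sample $\mathcal D_n=\{(\bx_i,Y_i)\}_{i=1}^n$ and the test observation $(\widetilde\bx,\widetilde Y)$ consist of independent copies of $(\bx,Y)$, with $\bx\in\mathbb R^p$. Denote the source prediction by $F:=f(\widehat\btheta_S,\bx)$, and define $F_i$ and $\widetilde F$ accordingly. The leading example of a target population is
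\begin{equation}\label{eq:truth}
Y=g(\btheta_T,\bx)+\sigma_TU,
\end{equation}
with $\sigma_T>0$ and $U\sim\N(0,1)$ independent of $\bx$. RECaST fits the working model
\begin{equation}\label{eq:model}
Y_i=\beta_iF_i+\sigma U_i,\qquad \beta_i\sim\text{Cauchy}(\delta,\gamma),\qquad U_i\sim\N(0,1),
\end{equation}
in which $\beta_i$, $U_i$ and $F_i$ are independent. We allow $\gamma=0$, meaning $\beta_i=\delta$. The following elementary lemma shows that this boundary case is the one that matters.

\begin{lemma}\label{lem:designs}
Under Equation \eqref{eq:truth}, $Y\mid F\sim\N(\delta_*F,\sigma_*^2)$ in each of the following cases.
\begin{enumerate}
\item[(i)] The feature vector is constant, $f$ and $g$ are arbitrary, and $F\neq0$. Here $\delta_*=g(\btheta_T,\bx)/F$ and $\sigma_*=\sigma_T$.
\item[(ii)] $\bx\sim\N_p(\boldsymbol0,\bSigma)$, $F=\bx^\top\widehat\btheta_S$ has positive variance, and $g(\btheta_T,\bx)=\bx^\top\btheta_T$. Here
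\[
\delta_*=\frac{\btheta_T^\top\bSigma\widehat\btheta_S}{\widehat\btheta_S^\top\bSigma\widehat\btheta_S}
\quad\text{and}\quad
\sigma_*^2=\sigma_T^2+(\btheta_T-\delta_*\widehat\btheta_S)^\top\bSigma(\btheta_T-\delta_*\widehat\btheta_S).
\]
\end{enumerate}
\end{lemma}

Case (i) contains the design in Theorem 1 of \citet{hickey2024a}, and case (ii) is the one they use to motivate the method. In case (ii) the ratio $g(\btheta_T,\bx)/F$ is marginally Cauchy, but it depends on $F$. As a result, the discrepancy between source and target is absorbed by $\sigma_*$ rather than by $\gamma$.

The lemma also shows that the interval in the earlier theorem cannot be carried over to case (ii). Let $\phi$ and $\Phi$ denote the standard Gaussian density and distribution function, and put $z_\alpha:=\Phi^{-1}(1-\alpha/2)$. That interval is $\widetilde\beta\widetilde F\pm z_\alpha\sigma_T$, with $\widetilde\beta$ independent of the test observation. Its coverage is at most $2\Phi(z_\alpha\sigma_T/\sigma_*)-1$, which is below $1-\alpha$ whenever $\sigma_*>\sigma_T$.

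\section{Continuous Response Data}\label{sec:continuous}

\subsection{Model and Estimation}

Let $p_{\delta,\gamma,\sigma}(y\mid F)$ be the density implied by Equation \eqref{eq:model} after the random effect is integrated out. A proper prior $\Pi$ gives the posterior and posterior predictive distributions
\[
d\Pi_n\propto\prod_{i=1}^np_{\delta,\gamma,\sigma}(Y_i\mid F_i)\,d\Pi,
\qquad
Q_n(B\mid\widetilde F)=\int\!\!\int_Bp_{\delta,\gamma,\sigma}(y\mid\widetilde F)\,dy\,d\Pi_n .
\]
The latter is the distribution sampled by Algorithm 1 of \citet{hickey2024a}. Let $\Gamma_n^\alpha$ be the interval between its $\alpha/2$ and $1-\alpha/2$ quantiles. Our results are stated relative to a reference point $(\delta_*,\gamma_*,\sigma_*)$ and a constant $K\geq1$.

\begin{condition}\label{cond:basic}
We have $\mu:=E|F|\geq1/K$ and $E\exp(|F|/K)\leq2$, and $|\delta_*|$, $\gamma_*$ and $|\log\sigma_*|$ are at most $K$. Under $\Pi$, the pair $(\delta,\log\sigma)$ is independent of $\gamma$, and its density is positive and continuously differentiable on a neighborhood of $[-K,K]^2$.
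\end{condition}

\begin{condition}\label{cond:gauss}
$Y\mid F\sim\N(\delta_*F,\sigma_*^2)$, and $\gamma_*=0$.
\end{condition}

The canonical RECaST prior takes $\delta$, $\log\gamma$ and $\log\sigma$ to be independent and Gaussian. With this prior, every instance of Lemma \ref{lem:designs} satisfies both conditions for some $K$. The letters $c$ and $C$ denote positive constants that depend only on $K$, $\Pi$ and, in Theorem \ref{thm:main}, $\alpha$. In particular, they do not depend on $p$, which may grow arbitrarily fast with $n$.

\subsection{Theoretical Guarantees}

The coverage error is governed by the behavior near zero of the prior density $\varpi$ of $\gamma$. Table \ref{tab:priors} lists three classes of priors and defines the sequences $\tau_n$ and $\kappa_n$ for each. We also need the rescaled Dawson function
\[
D(z):=e^{-z^2/2}\int_0^ze^{y^2/2}\,dy=\int_0^\infty\sin(zy)\,e^{-y^2/2}\,dy .
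\]

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Prior & Specification & $\tau_n^2$ & $\kappa_n$ & Order of deficit\\
\midrule
Power type & $\varpi(\gamma)=\gamma^{a-1}q(\gamma)$ & $2\log n$ & $a$ & $(\log n)/n$\\[3pt]
Log-normal & $\log\gamma\sim\N(a,b)$ & $2\log n$ & $(\log n)/b$ & $(\log n)^2/n$\\[3pt]
Inverse-gamma & $\varpi(\gamma)\propto\gamma^{-a-1}e^{-b/\gamma}$ & $\log n$ & $\{2b\mu n/(\pi\sigma_*\tau_n)\}^{1/2}$ & $(\log n)^{3/4}/\sqrt n$\\
\bottomrule
\end{tabular}
\caption{\footnotesize Priors on the Cauchy scale. In the first row, $a>0$ and $q$ is positive and continuously differentiable on $[0,\infty)$; this includes gamma, half-normal and half-Cauchy priors. In the second row, $b$ is the variance.}
\label{tab:priors}
\end{table}

\begin{theorem}\label{thm:main}
Assume Conditions \ref{cond:basic} and \ref{cond:gauss}, with a prior from Table \ref{tab:priors}. Let $\alpha\in(0,1)$, $w:=|\widetilde F|/\mu$ and $Z_i^2:=(Y_i-\delta_*F_i)^2/\sigma_*^2$. Then, for all $n\geq3$,
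\begin{align*}
P\big(\widetilde Y\in\Gamma_n^\alpha\mid\mathcal D_n,\widetilde F\big)
&=1-\alpha+\frac{z_\alpha\phi(z_\alpha)}{n}\sum_{i=1}^n(Z_i^2-1)\\
&\quad-\frac{\kappa_n}{n}\Big\{z_\alpha\phi(z_\alpha)\tau_n^2-wD(z_\alpha)\tau_n\Big\}+R_n,
\end{align*}
where $E(|R_n|\mid\widetilde F)\leq C(1+w)^2\kappa_n(\log\log n)/n$.
\end{theorem}

In particular, the conditional coverage converges to $1-\alpha$ in probability. This is the conclusion of \citet{hickey2024a}, now obtained for the Bayesian interval with unknown variance and random features. The sum in the expansion has mean zero and $Ew=1$, so for the canonical prior
\begin{equation}\label{eq:canonical}
P\big(\widetilde Y\in\Gamma_n^\alpha\big)=1-\alpha
-\frac{2z_\alpha\phi(z_\alpha)}{b}\frac{(\log n)^2}{n}
+\frac{\sqrt2D(z_\alpha)}{b}\frac{(\log n)^{3/2}}{n}
+O\Big(\frac{\log n\,\log\log n}{n}\Big).
\end{equation}
The rate $(\log n)^2/n$ is therefore exact, and at every level the interval undercovers for all large $n$. For the first two priors, $\sqrt n$ times the conditional coverage error converges in distribution to $\N\{0,2z_\alpha^2\phi(z_\alpha)^2\}$. For the inverse-gamma prior the deficit dominates this fluctuation, so the conditional coverage is below $1-\alpha$ with probability tending to one.

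The two deterministic terms have different origins. In standardized units, the posterior retains a Cauchy scale of about $\lambda_n=\pi\tau_n\kappa_n/(2n)$. This widens the interval and produces the positive term. Over the range $[-\tau_n,\tau_n]$, however, the Cauchy component contributes about $2\lambda_n\tau_n/\pi$ to the variance. The posterior subtracts this amount from the Gaussian variance, which produces the larger negative term.

The negative term takes over slowly. For $\alpha=0.05$, the two terms in Equation \eqref{eq:canonical} have a positive sum until $n\approx10^7$. With $b=9$ they give coverages of $96.5\%$, $95.5\%$ and $95.2\%$ at $n=20$, $100$ and $250$, which resembles the mild conservatism in the simulations of \citet{hickey2024a}. This comparison is only indicative, since our remainder bound is not informative at such sample sizes.

\subsection{Remarks on the Prior}

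The logarithmic factors arise because the priors in Table \ref{tab:priors} exclude $\gamma=0$. We therefore propose, for any fixed $\omega\in(0,1)$, the independent priors
\begin{equation}\label{eq:spike}
(\delta,\log\sigma)\sim\text{Uniform}\big([-K-1,K+1]^2\big),\qquad
\begin{cases}\gamma=0&\text{with probability }\omega,\\ \log\gamma\sim\N(a,b)&\text{otherwise.}\end{cases}
\end{equation}
The uniform component is a truncation of the invariant prior that yields the classical Student prediction interval.

\begin{theorem}\label{thm:repair}
Assume Conditions \ref{cond:basic} and \ref{cond:gauss}, with the prior in Equation \eqref{eq:spike}. Then, for all $n\geq3$, all $\alpha\in(0,1)$ and every value of $\widetilde F$,
\[
\big|P\big(\widetilde Y\in\Gamma_n^\alpha\mid\widetilde F\big)-(1-\alpha)\big|\leq Ce^{-c(\log n)^2}.
\]
\end{theorem}

By Theorem \ref{thm:oracle} below, this prior also remains asymptotically valid when the data do contain Cauchy random effects.

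\section{Non-Gaussian Target Data}\label{sec:nongaussian}

We now drop Condition \ref{cond:gauss}. For any source model and any target distribution, measure the misspecification by the average Kullback--Leibler divergence
\[
\Delta:=E\,\mathrm{KL}\big\{P(Y\in\cdot\mid F)\,\big\|\,p_{\delta_*,\gamma_*,\sigma_*}(\cdot\mid F)\big\}.
\]

\begin{theorem}\label{thm:oracle}
Under Condition \ref{cond:basic}, for all $n\geq1$ and $\epsilon\in(0,1]$,
\[
E\sup_B\big|P(\widetilde Y\in B\mid\widetilde F)-Q_n(B\mid\widetilde F)\big|^2
\leq C\Big\{\Delta+\epsilon+\frac1n\log\frac{2}{\epsilon\,\Pi(\gamma_*\leq\gamma\leq\gamma_*+\epsilon)}\Big\},
\]
where the supremum is over all Borel sets.
\end{theorem}

Taking $\epsilon=1/n$ with $n\geq2$ gives the bound $C\{\Delta+(\log n)^2/n\}$, both for the canonical prior and for Equation \eqref{eq:spike}. The bound applies simultaneously to all credible sets at all levels, including highest density regions.

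The divergence $\Delta$ need not be small for discrete features, because $F$ may then determine $\bx$. \citet{hickey2024a} suggest informally that central limit theory justifies RECaST for high-dimensional features. The next result proves this, with coverage averaged over the test features.

\begin{theorem}\label{thm:clt}
Assume Equation \eqref{eq:truth} with $\sigma_T$ fixed, and allow $p$, the law of $\bx$, and the source and target models to vary with $n$. Suppose that $(F,g(\btheta_T,\bx))$ converges in distribution, together with its second moments, to a centered Gaussian pair $(F^\circ,g^\circ)$. Let $\delta_*$ and $\sigma_*^2$ be the slope and residual variance in the regression of $g^\circ+\sigma_TU$ on $F^\circ$, and let $\gamma_*=0$. If Condition \ref{cond:basic} holds for $F^\circ$ and $\Pi(\gamma\leq\epsilon)>0$ for all $\epsilon>0$, then, for any $\alpha\in(0,1)$,
\[
P\big(\widetilde Y\in\Gamma_n^\alpha\mid\mathcal D_n\big)\longrightarrow1-\alpha
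\]
in probability as $n\to\infty$.
\end{theorem}

The theorem covers linear and additive models in independent features, continuous or discrete, whose centered summands satisfy Lindeberg's condition and have a convergent total covariance. The convergence may be arbitrarily slow relative to $n$.

\section{Concluding Remarks}\label{sec:conclusion}

The posterior predictive sets of RECaST are asymptotically valid without repeated features, a known variance or an accurate source estimate. In the Gaussian case their coverage bias is determined by the prior on the Cauchy scale near zero, and a change of prior essentially removes it.

Our conditional statements are given the source prediction $\widetilde F$, not the full feature vector. The sharp expansion requires exact conditional normality, and we have not optimized the constant in its remainder. We analyze the exact posterior, so Monte Carlo error is not included. Binary, multivariate and survival responses are not treated.

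\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:designs}]
Case (i) is immediate. In case (ii), $(F,Y-\delta_*F)$ is a centered Gaussian pair with uncorrelated components, and the second component has variance $\sigma_*^2$.
\end{proof}

\subsection{Standardization and Supporting Results}

With the convention $\operatorname{sgn}(0)=1$, define
\[
W:=\frac{|F|}{\mu},\quad Z:=\operatorname{sgn}(F)\frac{Y-\delta_*F}{\sigma_*},\quad
m:=\frac{\mu(\delta-\delta_*)}{\sigma_*},\quad t:=\log\frac{\sigma}{\sigma_*},\quad\lambda:=\frac{\mu\gamma}{\sigma_*}.
\]
Write $r=(m,t)$ and $\vt=(m,t,\lambda)$, so that the reference point is $\vt_*=(0,0,\lambda_*)$. The working model becomes
\[
Z=mW+e^tU+\lambda WV,\qquad U\sim\N(0,1),\quad V\sim\text{Cauchy}(0,1).
\]
Let $p_\vt(z\mid w)$ be its conditional density, and let $P_\vt$ be the resulting law of $(F,Z)$ when $F$ has its true distribution. A subscript $*$ refers to $\vt_*$. The map from $Y$ to $Z$ preserves equal-tailed intervals.

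Condition \ref{cond:basic} gives $1/K\leq\mu\leq K$, $EW=1$ and $E\exp(W/K^2)\leq2$. The Paley--Zygmund and Markov inequalities then give $P(1/2\leq W\leq C)\geq c$. Hence there is an interval $I=[w_0,3w_0/2]$ with $1/2\leq w_0\leq C$ and $P(W\in I)\geq c$. Finally, put
\[
\mathcal E_n:=\int\prod_{i=1}^n\frac{p_\vt(Z_i\mid W_i)}{p_*(Z_i\mid W_i)}\,d\Pi .
\]

\begin{lemma}\label{lem:evidence}
Under Condition \ref{cond:basic}, for every data set and every $\epsilon\in(0,1]$,
\[
\mathcal E_n\geq c\epsilon^2\,\Pi(\gamma_*\leq\gamma\leq\gamma_*+\epsilon)\exp\Big\{-C\epsilon\sum_{i=1}^n(1+W_i^2)\Big\}.
\]
Moreover, the total variation distance between $p_\vt(\cdot\mid w)$ and $p_*(\cdot\mid w)$ is at most $C(1+w)\min(1,|\vt-\vt_*|)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:evidence}]
Let $v(\cdot,\eta)$ be the density of $U+\eta V$. By symmetry and Jensen's inequality,
\[
\frac{v(z,\eta)}{\phi(z)}=E\big\{e^{-\eta^2V^2/2}\cosh(\eta Vz)\big\}\geq Ee^{-\eta^2V^2/2}=E\cos(\eta UV)=Ee^{-\eta|U|}\geq e^{-\eta}.
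\]
Rescaling and convolving with a Cauchy law gives, for $d,t\geq0$,
\begin{equation}\label{eq:minor}
p_{(m,t,\lambda+d)}(z\mid w)\geq e^{-dw}p_{(m,t,\lambda)}(z\mid w).
\end{equation}
If $|m|\leq\epsilon\leq t\leq2\epsilon$, minimizing over $z$ gives
\[
\frac{e^{-t}\phi\{e^{-t}(z-mw)\}}{\phi(z)}\geq\exp\Big\{-t-\frac{m^2w^2}{2(e^{2t}-1)}\Big\}\geq e^{-2\epsilon-\epsilon w^2/4}.
\]
By convolution, the same lower bound holds for $p_{(m,t,\lambda_*)}/p_*$. Apply it with a small constant multiple of $\epsilon$, so that the prior density of $(m,t)$ is bounded below on the rectangle in question. Combining with Equation \eqref{eq:minor} and integrating proves the first claim.

For the second claim, Equation \eqref{eq:minor} shows that moving from $\vt_*$ to $(0,0,\lambda)$ costs at most $w|\lambda-\lambda_*|$ in total variation. Convolution contracts total variation, so moving on to $\vt$ costs at most the distance between $\N(mw,e^{2t})$ and $\N(0,1)$. This is at most $C(w|m|+|t|)$.
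\end{proof}

\begin{lemma}\label{lem:ident}
Let $\psi:=\ind\{W\in I\}\big(\tanh Z,\ e^{\lambda_*W}\cos Z,\ e^{2\lambda_*W}\cos2Z\big)$. Under Condition \ref{cond:basic}, $|\psi|\leq C$, and for every $\vt$,
\[
|E_\vt\psi-E_*\psi|\geq c\min(1,|\vt-\vt_*|).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
Boundedness is clear. Call the left side $\epsilon$; we may assume that it is below a small constant. Put $s=e^t$ and $d=\lambda-\lambda_*$, and let $E'$ denote expectation given $W\in I$. The Gaussian and Cauchy characteristic functions give
\begin{equation}\label{eq:cf}
E'\big\{\cos(jmW)\,e^{-j^2s^2/2-jdW}\big\}=e^{-j^2/2}+O(\epsilon),\qquad j=1,2.
\end{equation}
For $j=1$ the right side exceeds $1/2$. Since $d\geq-C$, this forces $s,\lambda\leq C$. For $w\in I$, the function $y\mapsto E\tanh(y+sU+\lambda wV)$ is then odd and increasing, with slope at least $c$ on $[-1,1]$. The first coordinate of $\psi$ therefore gives $m=O(\epsilon)$.

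The cosines in Equation \eqref{eq:cf} are thus $1+O(\epsilon^2)$. Also $E'e^{-jdW}=e^{-jdw_j}$ for some $w_j\in I$. Taking logarithms,
\[
jdw_j+j^2(s^2-1)/2=O(\epsilon),\qquad j=1,2.
\]
Eliminating $s$ yields $d(4w_1-2w_2)=O(\epsilon)$, where $4w_1-2w_2\geq w_0\geq1/2$. Hence $d=O(\epsilon)$ and $s^2-1=O(\epsilon)$.
\end{proof}

Write $\overline\psi$ for the sample mean of $\psi$, and $L:=\log n$ for $n\geq3$. The Cauchy density is symmetric and unimodal, so $P_\vt(|Z|>L)\geq P(W\in I)P(\lambda w_0|V|>L)$. Consequently,
\begin{equation}\label{eq:max}
P_\vt^n\Big(\max_i|Z_i|\leq L\Big)\leq\exp\{-cn\min(\lambda,1)/L\}.
\end{equation}
We use these facts in the testing argument of \citet{schwartz1965} and \citet{ghosal2000}. If the data follow $P_*$, Fubini's theorem gives, for any event $\Omega$ and any parameter set $B$,
\begin{equation}\label{eq:fubini}
E\{\ind_\Omega\,\mathcal E_n\,\Pi_n(B)\}=\int_BP_\vt^n(\Omega)\,d\Pi .
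\end{equation}

\subsection{The Coverage Expansion}

In this subsection the assumptions of Theorem \ref{thm:main} are in force. Thus $\vt_*=0$, and $Z\sim\N(0,1)$ is independent of $W$. We take $n$ larger than a suitable constant, since the theorem holds for the remaining $n$ after enlarging $C$. Set $\nu=1$ for the first two priors and $\nu=1/2$ for the inverse-gamma prior, and define
\[
\tau:=\tau_n=\sqrt{2\nu L},\qquad e_n:=\frac{\log L}{L},\qquad\rho:=\frac{2n}{\pi\tau},\qquad u:=\rho\lambda,
\]
\[
\Theta_n:=\{\vt:|r|\leq n^{-1/5},\ 0\leq\lambda\leq L^4n^{-\nu}\}.
\]
For all three priors, $\kappa_n\geq c$ and $n^{1-\nu}\leq CL\kappa_n$.

\begin{lemma}\label{lem:local}
With probability $1-O(n^{-2})$,
\begin{equation}\label{eq:good}
\max_i|Z_i|\leq3\sqrt L,\quad\max_iW_i\leq L^2,\quad\frac12\leq\frac1n\sum_{i=1}^nW_i^2\leq C,\quad\Pi_n(\Theta_n^c)\leq n^{-5}.
\end{equation}
\end{lemma}

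\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $\Omega_0$ be the event that the first three statements hold and $|\overline\psi-E_*\psi|\leq cn^{-1/5}/2$, with $c$ from Lemma \ref{lem:ident}. Union bounds, a fourth-moment bound and Hoeffding's inequality give $P(\Omega_0^c)=O(n^{-2})$.

Each prior satisfies $\Pi(\gamma\leq n^{-\nu})\geq\exp(-CL^2n^{1-\nu})$. Lemma \ref{lem:evidence} with $\epsilon=n^{-\nu}$ therefore gives $\mathcal E_n\geq\exp(-CL^2n^{1-\nu})$ on $\Omega_0$. If $|r|>n^{-1/5}$, Lemma \ref{lem:ident} and Hoeffding's inequality give $P_\vt^n(\Omega_0)\leq6\exp(-cn^{3/5})$. If $\lambda>L^4n^{-\nu}$, Equation \eqref{eq:max} gives $P_\vt^n(\Omega_0)\leq\exp(-cL^3n^{1-\nu})$. By Equation \eqref{eq:fubini}, $E\{\ind_{\Omega_0}\Pi_n(\Theta_n^c)\}\leq\exp(-cL^3)$, and Markov's inequality finishes the proof.
\end{proof}

Put $\zeta_i=e^{-t}(Z_i-mW_i)$ and $\eta_i=e^{-t}\lambda W_i$. The log-likelihood is $\ell_0+\ell_1$, where
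\[
\ell_0(r):=-nt+\sum_{i=1}^n\log\phi(\zeta_i),\qquad\ell_1(\vt):=\sum_{i=1}^n\log\frac{v(\zeta_i,\eta_i)}{\phi(\zeta_i)}.
\]
The next lemma separates the derivatives of $\ell_1$ into a deterministic drift and a contribution $N$ from the largest residuals.

\begin{lemma}\label{lem:score}
There are statistics $A,M\geq0$, a data-dependent function $N=N(\lambda)$, and an event $\Omega$ of probability $1-O(n^{-2})$ with the following properties. On $\Omega$, Equation \eqref{eq:good} holds and, uniformly over $\vt\in2\Theta_n$,
\begin{gather}
-(1+Ce_n)u\leq\lambda\partial_\lambda\ell_1\leq-(1-Ce_n)u+2N,\label{eq:slambda}\\
\partial_t\ell_1=-\tau^2\{u+O(e_nu+N)\},\qquad|\nabla_r\ell_1|\leq CL^3(u+N),\label{eq:st}\\
0\leq N\leq Au+M,\qquad u+N\leq2L^{21}n^{1-\nu}.\label{eq:N}
\end{gather}
Furthermore, $EA\leq Ce_n$, $P(A>1/4)\leq Ce_n^{25}$ and $EM\leq Ce_n\kappa_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:score}]
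\emph{Step 1: individual observations.} By Fourier inversion,
\[
v(\zeta,\eta)=\frac1\pi\int_0^\infty\cos(\zeta y)\,e^{-y^2/2-\eta y}\,dy,
\]
so each partial derivative of $v$ is bounded on $\mathbb R\times[0,\infty)$. Let $h:=\partial_\eta v(\cdot,0)$. The function $D$ satisfies $D'(z)=1-zD(z)$ and $D(z)=z^{-1}+z^{-3}+O(|z|^{-5})$ as $|z|\to\infty$. Hence $D$ and $h$ are bounded and Lipschitz, and
\[
\pi h(z)=-D'(z)=zD(z)-1\sim z^{-2},\qquad\pi\{h'(z)+zh(z)\}=D(z).
\]
Taylor expansion in $\eta$ gives
\[
v=\phi+\eta h+O(\eta^2),\qquad\partial_\eta v=h+O(\eta),\qquad\partial_\zeta v+\zeta v=\eta D/\pi+O\{\eta^2(1+|\zeta|)\}.
\]
Assume Equation \eqref{eq:good} and $\vt\in2\Theta_n$. Then $\zeta_i-Z_i=O(L^2n^{-1/5})$ and $\lambda W_i\leq2L^6n^{-\nu}$. Treating bounded and large $|Z_i|$ separately shows that
\[
\phi(Z_i)+\lambda W_ih(Z_i)\geq c\{\phi(Z_i)+\lambda W_i/L\}.
\]
It follows that $v(\zeta_i,\eta_i)=\{\phi(Z_i)+\lambda W_ih(Z_i)\}\{1+O(n^{-1/6})\}$. Define
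\[
J_i:=\frac{\lambda W_i}{\pi\{\phi(Z_i)+\lambda W_ih(Z_i)\}}\geq0 .
\]
On the $i$th summand of $\ell_1$, the operators $\lambda\partial_\lambda$, $-\partial_t$ and $-\partial_m$ act as $\eta\partial_\eta$, $\zeta\partial_\zeta+\eta\partial_\eta$ and $e^{-t}W_i\partial_\zeta$, respectively. Since $\partial_\zeta\log(v/\phi)=(\partial_\zeta v+\zeta v)/v$, we obtain $|\partial_m\ell_1|\leq CL^2\sum_iJ_i$ and
\begin{equation}\label{eq:sums}
\begin{split}
\lambda\partial_\lambda\ell_1&=\sum_iJ_i\{\pi h(Z_i)+O(n^{-1/6})\},\\
-\partial_t\ell_1&=\sum_iJ_i\{1+2\pi h(Z_i)+O(n^{-1/6})\}.
\end{split}
\end{equation}

\emph{Step 2: central residuals.} Let $\tau_\pm^2:=\tau^2\pm40\log L$. Then $\tau_\pm=\tau\{1+O(e_n)\}$, $D(\tau_\pm)=\tau^{-1}\{1+O(e_n)\}$, and $\phi(\tau_-)=L^{20}n^{-\nu}/\sqrt{2\pi}$. Call $i$ \emph{central} if $|Z_i|\leq\tau_-$, and \emph{extreme} otherwise. For central $i$,
\[
J_i=\frac{\lambda W_i}{\pi\phi(Z_i)}\{1+O(L^{-14})\}.
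\]
The averages
\[
\frac1n\sum_{\text{central}}\frac{W_i}{\pi\phi(Z_i)}\qquad\text{and}\qquad\frac1n\sum_{\text{central}}\frac{W_ih(Z_i)}{\phi(Z_i)}
\]
have means $2\tau_-/\pi$ and $\int_{-\tau_-}^{\tau_-}h=-2D(\tau_-)/\pi$. The $k$th absolute moments of their summands are at most $k!\,C^k\tau\phi(\tau_-)^{1-k}$. By Bernstein's inequality, both averages are within $L^{-2}$ of their means, except with probability $O\{\exp(-cL^{15})\}$. In that case,
\begin{equation}\label{eq:central}
\sum_{\text{central}}J_i=\tau^2u\{1+O(e_n)\},\qquad\sum_{\text{central}}\pi h(Z_i)J_i=-u\{1+O(e_n)\}.
\end{equation}
The number of extreme indices is binomial with mean at most $L^{20}n^{1-\nu}$. By Chernoff's bound, it is at most $L^{21}n^{1-\nu}$ with probability $1-O(n^{-2})$. Let $\Omega$ be the intersection of this event, the two Bernstein events and the event in Equation \eqref{eq:good}.

\emph{Step 3: extreme residuals.} For extreme $i$, put $X_i:=W_ih(Z_i)/\{\rho\phi(Z_i)\}\geq0$, and define
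\[
N:=\sum_{\text{extreme}}\pi h(Z_i)J_i=\sum_{\text{extreme}}\frac{uX_i}{1+uX_i}.
\]
On $\Omega$, every extreme index has $h(Z_i)\geq c/L$, so $\sum_{\text{extreme}}J_i\leq CLN$. Together with Equations \eqref{eq:sums} and \eqref{eq:central}, this proves Equations \eqref{eq:slambda} and \eqref{eq:st}.

Let $A$ be the sum of the $X_i$ over the extreme indices with $|Z_i|\leq\tau_+$ and $X_i\leq1/100$, and let $M$ count the other extreme indices. Each term of $N$ is at most $\min(1,uX_i)$, which gives Equation \eqref{eq:N}. Next,
\[
E\sum_{\tau_-<|Z_i|\leq\tau_+}X_i=\frac{2n}{\rho}\int_{\tau_-}^{\tau_+}h=\tau\{D(\tau_-)-D(\tau_+)\}=O(e_n).
\]
Thus $EA\leq Ce_n$, and
\[
EM\leq Ce_n+nP(|Z|>\tau_+)\leq Ce_n+L^{-20}n^{1-\nu}\leq Ce_n\kappa_n .
\]
Finally, $A$ is a sum of independent variables in $[0,1/100]$, so Chernoff's bound gives $P(A>1/4)\leq(4e\,EA)^{25}$.
\end{proof}

We now obtain posterior moments through integration by parts. Choose a smooth function $\chi$ with values in $[0,1]$ that equals one on $\Theta_n$, vanishes outside $2\Theta_n$, and satisfies $|\nabla\chi|\leq n$. Define
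\[
\av{\varphi}:=\frac{\int\varphi\chi\,d\Pi_n}{\int\chi\,d\Pi_n},\qquad
\xi=(\xi_1,\xi_2):=\Big(\sum_{i=1}^nW_iZ_i,\ \sum_{i=1}^n(Z_i^2-1)\Big).
\]

\begin{lemma}\label{lem:moments}
With $\Omega$ as in Lemma \ref{lem:score},
\begin{align}
E\big\{\ind_\Omega\big(|\av u-\kappa_n|+\av N\big)\big\}&\leq Ce_n\kappa_n,\label{eq:mu}\\
E\big\{\ind_\Omega\av{|\vt|^2}\big\}&\leq C\kappa_n/n,\label{eq:m2}\\
E\big\{\ind_\Omega\big|2n\av t-\xi_2+\tau^2\kappa_n\big|\big\}&\leq C\kappa_n\log L.\label{eq:mt}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
We work on $\Omega$, where $\int|\nabla\chi|\,d\Pi_n\leq n^{-4}$.

\emph{Step 1: the Cauchy scale.} Let $\kappa:=1+\gamma\varpi'(\gamma)/\varpi(\gamma)$, regarded as a function of $\lambda$. Multiply the posterior density by $\lambda^{1+j}\chi$, differentiate in $\lambda$, and integrate. This gives
\begin{equation}\label{eq:parts}
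\av{\lambda^j(j+\kappa+\lambda\partial_\lambda\ell_1)}=O(n^{-4})
\end{equation}
for $j=0,1$, and also for $j=-1$ under the log-normal prior. There is no boundary term, because $\gamma^{1+j}\varpi(\gamma)\to0$ as $\gamma\to0$ in each case.

Suppose first that $A\leq1/4$, so that $1-Ce_n-2A\geq1/3$. Equations \eqref{eq:slambda} and \eqref{eq:N}, and Equation \eqref{eq:parts} with $j=0$, give
\begin{equation}\label{eq:sandwich}
(1-Ce_n-2A)\av u-2M\leq\av\kappa+O(n^{-4})\leq(1+Ce_n)\av u .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
|\av u-\kappa_n|\leq C\{(e_n+A)\kappa_n+M\}.
\end{equation}
For a power-type prior, $\kappa=a+O(\lambda)$, and the claim follows from Equation \eqref{eq:sandwich}.

For the log-normal prior, $\kappa=b^{-1}\log(1/\lambda)+O(1)$. On $2\Theta_n$ this gives $\kappa\geq(1-Ce_n)\kappa_n\geq2$. Equation \eqref{eq:parts} with $j=-1$ and Equation \eqref{eq:slambda} yield
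\[
\av{1/\lambda}\leq\av{(\kappa-1)/\lambda}\leq2\rho\leq n .
\]
By Jensen's inequality, $\av{\log(1/\lambda)}\leq L$. Hence $\av\kappa=\kappa_n\{1+O(e_n)\}$, and Equation \eqref{eq:sandwich} again proves the claim.

For the inverse-gamma prior, $\kappa=\kappa_n^2/u-a$. Jensen's inequality and Equation \eqref{eq:sandwich} give
\[
(1+Ce_n)\av u\geq\kappa_n^2/\av u-a-1 .
\]
Equation \eqref{eq:parts} with $j=1$, multiplied by $\rho$, together with $\av u^2\leq\av{u^2}$, gives
\[
(1-Ce_n-2A)\av u^2\leq\kappa_n^2+1+(1+2M)\av u .
\]
Solving these two quadratic inequalities proves the claim, since $e_n\kappa_n\geq1$ for this prior.

Because $\av N\leq A\av u+M$, the bound in Equation \eqref{eq:claim} also holds for $\av N$. Its expectation is $O(e_n\kappa_n)$. On $\{A>1/4\}$ we use $u+N\leq CL^{22}\kappa_n$ instead, and this event contributes at most $CL^{22}e_n^{25}\kappa_n=O(e_n\kappa_n)$. Equation \eqref{eq:mu} follows.

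\emph{Step 2: the Gaussian parameters.} On $2\Theta_n$, direct differentiation gives
\begin{equation}\label{eq:grad}
\nabla\ell_0(r)=\xi-nHr+O(|\xi||r|+n|r|^2),\qquad H:=\operatorname{diag}\Big(\frac1n\sum_iW_i^2,\ 2\Big).
\end{equation}
The log prior density of $r$ has a bounded gradient there, so integration by parts in $r$ yields
\begin{equation}\label{eq:partsr}
\av{\nabla_r(\ell_0+\ell_1)}=O(1),\qquad\av{r^\top\nabla_r(\ell_0+\ell_1)}=O(1).
\end{equation}
The second identity, Equations \eqref{eq:st}, \eqref{eq:N} and \eqref{eq:grad}, and $|r|\leq2n^{-1/5}$ imply
\[
cn\av{|r|^2}\leq C+C\big(|\xi|+L^{24}n^{1-\nu}\big)\av{|r|^2}^{1/2}.
\]
Therefore $\av{|\vt|^2}\leq C(n^{-1}+n^{-2}|\xi|^2+L^{48}n^{-2\nu})$. Since $E|\xi|^2\leq Cn$, Equation \eqref{eq:m2} follows.

The $t$ coordinate of the first identity in Equation \eqref{eq:partsr} now gives
\[
2n\av t=\xi_2-\tau^2\av u+O\big\{\tau^2\av{e_nu+N}+1+|\xi|^2/n+n\av{|r|^2}\big\}.
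\]
Equation \eqref{eq:mt} follows from Equations \eqref{eq:mu} and \eqref{eq:m2} and $\tau^2e_n\leq2\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\widetilde F$, so that the standardized test point has $W=w$. By Fourier inversion,
\[
P_\vt(Z\leq z\mid W=w)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\{y(z-mw)\}}{y}\exp\big(-e^{2t}y^2/2-\lambda wy\big)\,dy .
\]
On $2\Theta_n$, the second derivatives of this expression in $\vt$ are $O\{(1+w)^2\}$, uniformly in $z$. Work on $\Omega$, and put $\epsilon^2:=(1+w)^2\av{|\vt|^2}+n^{-5}$. Expanding at $\vt=0$ and averaging over the posterior shows that the standardized predictive distribution function equals $\Phi(z)-\Lambda(z)+O(\epsilon^2)$, uniformly in $z$, where
\[
\Lambda(z):=\phi(z)\big(w\av m+z\av t\big)+\frac w\pi D(z)\av\lambda .
\]
Both $\Lambda$ and $\Lambda'$ are bounded by $C\epsilon$.

Let $q_-$ and $q_+$ be the endpoints of the standardized interval. They satisfy $\Phi(q_\pm)=\Phi(\pm z_\alpha)+\Lambda(q_\pm)+O(\epsilon^2)$. If $\epsilon$ is below a small constant, this implies $q_\pm=\pm z_\alpha+O(\epsilon)$, and hence
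\[
\Phi(q_\pm)=\Phi(\pm z_\alpha)+\Lambda(\pm z_\alpha)+O(\epsilon^2).
\]
For larger $\epsilon$ the last display holds trivially. The terms in $\av m$ cancel on subtraction, so the conditional coverage is
\[
\Phi(q_+)-\Phi(q_-)=1-\alpha+2z_\alpha\phi(z_\alpha)\av t+\frac{\tau}{n}\,wD(z_\alpha)\av u+O(\epsilon^2).
\]
Lemma \ref{lem:moments} now gives $E(\ind_\Omega|R_n|\mid\widetilde F)\leq C(1+w)^2\kappa_n(\log L)/n$. Off $\Omega$ we have $|R_n|\leq C(1+w)+|\xi_2|/n$. By the Cauchy--Schwarz inequality, this contributes only $O\{(1+w)n^{-3/2}\}$.
\end{proof}

\subsection{The Corrected Prior and Non-Gaussian Data}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
We may again take $n$ large. The event $\Omega_1:=\{\max_i|Z_i|\leq L,\ \max_iW_i\leq L^2\}$ fails with probability at most $Ce^{-cL^2}$. Because of the atom at $\gamma=0$, Lemma \ref{lem:evidence} with $\epsilon=n^{-2}$ gives $\mathcal E_n\geq cn^{-4}$ on $\Omega_1$. Equations \eqref{eq:max} and \eqref{eq:fubini} and the log-normal lower tail then give
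\[
E\,\Pi_n(\lambda>0)\leq Ce^{-cL^2}+Cn^4\big\{\Pi(0<\lambda\leq n^{-1/2})+e^{-c\sqrt n/L}\big\}\leq Ce^{-cL^2}.
\]

Since $P(W\in I)\geq c$, the event $\Omega_2:=\{\sum_iW_i^2\geq cn\}$ fails with probability at most $Ce^{-cn}$. On $\Omega_2$, let $\Pi_n^0$ be the posterior for the Gaussian model $\lambda=0$ under the flat prior on $(m,t)\in\mathbb R^2$. Given the $W_i$, and after averaging over the $Z_i$, a draw from $\Pi_n^0$ has the representation
\[
e^{2t}=S_1/S_2,\qquad m=(U_1+e^tU_2)\Big/\Big(\sum_iW_i^2\Big)^{1/2},
\]
with independent $S_1,S_2\sim\chi^2_{n-1}$ and $U_1,U_2\sim\N(0,1)$. The support of the uniform prior contains $\{|m|\leq c,\ |t|\leq1\}$, so this draw leaves it with probability at most $Ce^{-cn}$. Moreover, $\Pi_n(\cdot\mid\lambda=0)$ is $\Pi_n^0$ conditioned on that support. Hence the total variation distance between $\Pi_n$ and $\Pi_n^0$ has expectation at most $Ce^{-cL^2}$ on $\Omega_2$.

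Let $G$ and $G^0$ be the two predictive distribution functions evaluated at the test label. The predictive law under $\Pi_n^0$ is that of the usual Student pivot, so $G^0$ is exactly uniform given $F_1,\dots,F_n$ and $\widetilde F$. The label is covered if and only if $\alpha/2\leq G\leq1-\alpha/2$. For any $\epsilon>0$, the coverage error is therefore at most
\[
2\epsilon+P(|G-G^0|>\epsilon,\ \Omega_2\mid\widetilde F)+P(\Omega_2^c)\leq2\epsilon+C\epsilon^{-1}e^{-cL^2}+Ce^{-cn}.
\]
Take $\epsilon=e^{-cL^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We use a change of measure in the spirit of \citet{zhang2006}. Assume $\Delta<\infty$, and let $B_n$ be the quantity in braces in the theorem. Let $P$ be the true law of $(F,Z)$, and put $\overline P:=\int P_\vt^n\,d\Pi$. By Lemma \ref{lem:evidence},
\[
\mathrm{KL}(P^n\,\|\,\overline P)=n\Delta-E\log\mathcal E_n\leq CnB_n .
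\]
Extend both laws by drawing $\vt$ from $\Pi_n$ given the data. This leaves the divergence unchanged. Under the extension of $\overline P$, the data are independent draws from $P_\vt$ given $\vt$. Hoeffding's inequality therefore bounds the expectation of $\exp(cn|\overline\psi-E_\vt\psi|^2)$ under this law by $C$. The Donsker--Varadhan inequality, $E_1X\leq\mathrm{KL}(P_1\|P_2)+\log E_2e^X$, then gives
\[
E\int|\overline\psi-E_\vt\psi|^2\,d\Pi_n\leq CB_n .
\]
Pinsker's inequality gives $E|\overline\psi-E_*\psi|^2\leq C(n^{-1}+\Delta)$. By Lemma \ref{lem:ident},
\[
E\int\min(1,|\vt-\vt_*|)^2\,d\Pi_n\leq CB_n .
\]
Lemma \ref{lem:evidence}, convexity and $E(1+W)^2\leq C$ now show that the expected squared total variation distance between $Q_n(\cdot\mid\widetilde F)$ and the reference conditional law is at most $CB_n$. By Pinsker's inequality, the corresponding quantity for the reference and true conditional laws is at most $\Delta/2$. The triangle inequality completes the proof.
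\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Standardize using the values of $\mu$, $\delta_*$ and $\sigma_*$ for the limit law, and use that law to define $I$, $\psi$, $P_\vt$ and $P_*$. The symbol $E$ without a subscript refers to the actual law at sample size $n$. Write $Z=S+(\sigma_T/\sigma_*)U'$, where
\[
S:=\operatorname{sgn}(F)\{g(\btheta_T,\bx)-\delta_*F\}/\sigma_*
\]
and $U'\sim\N(0,1)$ is independent of $(W,S)$. Since $F^\circ$ has no atoms, $(W,S)$ converges in distribution. Convergence of second moments makes $W^2$ and $Z^2$ uniformly integrable. In the limit, $W$ has no atoms and $Z\sim\N(0,1)$ is independent of $W$.

\emph{Step 1: a bound under the limit law.} Fix $\epsilon_0>0$. By Lemma \ref{lem:ident}, there is an $\eta>0$ such that $\{|\vt|>\epsilon_0\}$ is covered by the six sets
\[
B_\varphi:=\{\vt:E_\vt\varphi\leq-\eta\},\qquad\varphi=\pm(\psi_j-E_*\psi_j),\quad j=1,2,3.
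\]
Each $\varphi$ has range of length at most two. Choose $R$ with $E_*(Z^2-R^2)_+<\eta^2/8$, and define the bounded function
\[
G(z,w):=\frac{e^{\eta\varphi(z,w)}}{\phi\{\min(|z|,R)\}}.
\]
For $\vt\in B_\varphi$, Hoeffding's lemma gives
\begin{equation}\label{eq:limitbound}
E_*\{p_\vt(Z\mid W)G(Z,W)\}\leq E_\vt e^{\eta\varphi}\leq e^{-\eta^2/2}.
\end{equation}

\emph{Step 2: transfer to the actual law.} Let $k$ be the $\N(0,\sigma_T^2/\sigma_*^2)$ density. Integrating first over $Z$ given $(W,S)$ shows that $E\{p_\vt(Z\mid W)G(Z,W)\}$ is the average of
\[
\Psi_n(b_1,b_2):=E\{k(b_1W+b_2-S)\,G(b_1W+b_2,W)\}
\]
over $(b_1,b_2)=(m+\lambda V,\,e^tU)$. The same identity holds for the limit law, with a function $\Psi_*$.

We claim that $\Psi_n\to\Psi_*$ uniformly. It suffices to consider sequences $(b_1,b_2)$ that converge, or that tend to infinity with a limiting direction. In the first case, $\Psi_n$ and $\Psi_*$ have the same limit, because the integrand is bounded and is continuous off the limiting null set $\{W\in\partial I\}$. In the second case, $|b_1W+b_2-S|\to\infty$ in probability under both laws, because the limit of $W$ has no atoms. Both functions then tend to zero. This proves the claim. By Equation \eqref{eq:limitbound}, for large $n$,
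\[
\sup_{\vt\in B_\varphi}E\{p_\vt(Z\mid W)G(Z,W)\}\leq e^{-\eta^2/3}.
\]

\emph{Step 3: concentration and coverage.} Markov's inequality and the weak law for uniformly integrable arrays show that, with probability tending to one,
\[
\int_{B_\varphi}\prod_ip_\vt(Z_i\mid W_i)G(Z_i,W_i)\,d\Pi\leq e^{-n\eta^2/4}
\]
and
\[
\sum_i\log\{G(Z_i,W_i)\phi(Z_i)\}=\sum_i\Big\{\eta\varphi(Z_i,W_i)-\tfrac12(Z_i^2-R^2)_+\Big\}\geq-n\eta^2/8 .
\]
Together these give $\mathcal E_n\Pi_n(B_\varphi)\leq e^{-n\eta^2/8}$. Lemma \ref{lem:evidence} with a small fixed $\epsilon$ gives $\mathcal E_n\geq e^{-n\eta^2/16}$ with probability tending to one. Thus $\Pi_n(|\vt|>\epsilon_0)\to0$ in probability.

By Lemma \ref{lem:evidence}, the standardized predictive distribution function converges uniformly to $\Phi$ in probability. The standardized test label $\widetilde Z$ is asymptotically $\N(0,1)$. Hence the symmetric difference of $\{\widetilde Y\in\Gamma_n^\alpha\}$ and $\{|\widetilde Z|\leq z_\alpha\}$ has probability tending to zero. The second event is independent of $\mathcal D_n$, and its probability tends to $1-\alpha$.
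\end{proof}

\end{document}
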